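\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Approximating the Optimal Transfer Regret in Multi-Environment Gaussian Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we ask how well an efficient learner can do, instance by instance, when linear bandit tasks come from several hidden environments. We consider a fixed set of $K$ actions, unit Gaussian noise, and task parameters drawn from a mixture of $m$ Gaussians with a common covariance. In each environment, the expected reward of each action has mean in $[-1,1]$ and variance at most one. We give a polynomial-time algorithm whose transfer regret over $T$ rounds is $O(\log^6(3mKT)(\Reg^\star+\sqrt T))$, where $\Reg^\star$ is the regret of the Bayes-optimal policy for the same mixture and the same actions. The factor is free of the dimension, and the environments need not be separated. The mixture may be given, or estimated from polynomially many labeled tasks. For a single Gaussian with arbitrary correlations, $\sqrt T$ can be replaced by $1$. For mixtures, no polynomial-time algorithm can replace it by $T^{1/2-\epsilon}$ unless NP has randomized quasi-polynomial-time algorithms.
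\end{abstract}

\section{Introduction}
A recommendation engine that serves one user after another faces a sequence of bandit problems. In the stochastic linear bandit (LB) model, a user is an unknown vector $\theta$, and an action $x$ earns a noisy reward with mean $x^\top\theta$. Meta-learning uses earlier users to learn how $\theta$ is distributed, so that a new user needs less exploration \cite{cella}.

Now suppose that the population consists of several sub-populations, or environments, and that the environment of a new user is hidden. Moradipari et al.\ \cite{meml} study this setting. Their MEML-OFUL algorithm explores at random, classifies the task, and then runs an optimistic algorithm biased toward the chosen environment. They bound its regret for well-separated environments. They also ask when recognizing the environment is worth its cost, and address this by comparing two upper bounds.

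The true answer depends on the instance. A poor action may be worth playing because it identifies the environment, or because it is correlated with many promising actions. A rare environment may deserve a test if much is at stake in it. The Bayes-optimal policy makes all these trade-offs correctly, so its regret $\Reg^\star$ is the natural benchmark. That policy, however, solves a dynamic program over beliefs.

We show that a one-step rule comes close to it. For a fixed set of $K$ actions, Gaussian noise, and $m$ normalized Gaussian environments with a common covariance, the rule runs in polynomial time and has regret at most $\mathrm{polylog}(mKT)(\Reg^\star+\sqrt T)$ (Theorem \ref{thm:main}). When $m=1$, the term $\sqrt T$ becomes $1$. To our knowledge, even this case gives the first polylogarithmic approximation of Bayes regret for Gaussian arms with arbitrary correlations. For general $m$, the exponent of $\sqrt T$ is optimal for efficient algorithms under a standard complexity assumption (Theorem \ref{thm:hard}).

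The main difficulty is that an adaptive policy might combine observations that are useless separately. We rule this out by weighting the belief by regret and splitting it according to the environment and the best action. Each piece is log-concave relative to a Gaussian, and this makes the information about the pieces nearly subadditive.

Related work falls into three groups.\\
\textbf{Meta-learning in Bandits.~~~}
Hong et al.\ \cite{mixts} bound the Bayes regret of Thompson sampling with a Gaussian mixture prior in terms of the dimension and the number and width of the components. They leave lower bounds open. Mutti et al.\ \cite{mutti} build classification plans for a finite set of separated tasks. For a single Gaussian, \cite{zhu} gives upper and lower bounds that nearly match for many priors when the action set is a ball.\\
\textbf{Approximating Bayes-optimal Policies.~~~}
For independent arms and discounted rewards, the Gittins index is optimal \cite{gittins}. Also for independent arms, Sellke and Valiant \cite{sellke} show that Thompson sampling makes at most twice as many mistakes as any other policy, extending \cite{guha}. With correlated arms, Thompson sampling and optimism can be far from optimal \cite{ids,endopt}.\\
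\textbf{Information-directed Methods.~~~}
Our rule belongs to the family of information-directed sampling \cite{ids}, with power potentials as in \cite{ls19}. Existing analyses give upper bounds through the information ratio, or optimality as $T\to\infty$ for a fixed parameter \cite{kirschner}. Our lower bound runs a policy in a reference model, an idea used for minimax regret in \cite{dec}. The passage from a local ratio to a global approximation follows greedy covering arguments \cite{golovin}.

\section{Problem Formulation}
We first describe a single task, then the benchmark, and finally the assumptions.

\subsection{The Linear Stochastic Bandit (LB) Problem}
The decision set $\D\subset\mathbb R^d$ has $K$ actions and is the same in all rounds. In round $t\in[T]$ the learner plays $x_t\in\D$ and sees $y_t=x_t^\top\theta+\xi_t$. Let $x^\star(\theta)$ be the first maximizer of $x^\top\theta$ in a fixed ordering of $\D$. The regret is
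\[
R(T,\theta)=\sum_{t=1}^T\Delta(x_t,\theta),\quad
\Delta(x,\theta)=\max_{a\in\D}(a-x)^\top\theta .
\]
Note that $\Delta(x,\cdot)$ is convex, as is each set $\{\theta:x^\star(\theta)=a\}$.

\subsection{Multi-Environment Meta-Learning in LB}
A task has environment $\nu=i$ with probability $p_i>0$, for $i\in[m]$, and then $\theta\sim\rho_i$. Neither is revealed. The transfer regret of a policy $\pi$ and the optimal transfer regret are
\[
\Reg(\pi)=\E\,R(T,\theta),\qquad \Reg^\star=\inf_\pi\Reg(\pi).
\]
The expectation covers $\nu$, $\theta$, the noise and the policy's coins. The infimum is over all policies, with full knowledge of the mixture and unlimited computation. Our algorithm is also given the mixture, until Corollary \ref{cor:train} replaces it by training data.

\subsection{Model Assumptions}
\begin{assumption}\label{ass:noise}
The $\xi_t$ are i.i.d.\ $\N(0,1)$, independent of $(\nu,\theta)$.
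\end{assumption}
\begin{assumption}\label{ass:env}
$\rho_i=\N(\mu_i,\Sigma)$ for a common $\Sigma\succeq0$. Moreover, $|x^\top\mu_i|\le1$ and $x^\top\Sigma x\le1$ for all $x\in\D$ and $i\in[m]$.
\end{assumption}
The covariance may be singular or zero, and the means may be arbitrarily close. We write
\[
L=\log(3mKT),\qquad F=\max_{x\in\D}|x^\top\theta|,
\]
and $\norm{x}_\Gamma^2=x^\top\Gamma x$. The letter $C$ denotes universal constants that may change between occurrences. The running time of our algorithm counts arithmetic operations and random draws.

\section{Background on Gaussian Beliefs}
A \emph{belief} $Q$ is a posterior law of $(\nu,\theta)$. Under our assumptions it has the form
\[
Q(\nu=i)=w_i,\qquad Q_i:=Q(\cdot\mid\nu=i)=\N(b_i,\Gamma),
\]
with a common $\Gamma\preceq\Sigma$. It is updated in closed form and can be sampled exactly \cite{mixts}. We write $Q^{x,y}$ for the belief after playing $x$ and seeing $y$, and set
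\[
\bar b=\sum_iw_ib_i,\qquad r_i(x)=\E_{Q_i}\Delta(x,\theta),
\]
\[
r_Q(x)=\sum_iw_ir_i(x).
\]
Let $\Reg^\star(Q)$ be the optimal regret over $T$ fresh rounds with prior $Q$.

We use Pr\'ekopa's theorem \cite{prekopa} in the following form: if $\omega$ is log-concave, $A$ is a matrix and $\zeta$ is Gaussian, then $y\mapsto\E\,\omega(Ay+\zeta)$ is log-concave. We also use Harg\'e's inequality, together with the coupling that Strassen's theorem derives from it.

\begin{Proposition}[\cite{harge,strassen}]\label{prop:harge}
Let $Q'$ have mean $b'$ and a log-concave density relative to a Gaussian with covariance $\Gamma$. Then $\E_{Q'}f\le\E_{\N(b',\Gamma)}f$ for all convex $f$. Hence $\theta\sim Q'$ and $\theta'\sim\N(b',\Gamma)$ can be coupled with $\E[\theta'\mid\theta]=\theta$. In particular,
\[
B:=\Gamma-\mathrm{Cov}(\theta)=\mathrm{Cov}(\theta'-\theta)\succeq0 .
\]
\end{Proposition}

\section{Regret-per-Gain Algorithm (RPG)}
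Given a belief $Q$ and a reference action $g$, we split the regret of $g$ by environment and best action:
\[
u_{ia}(g)=\E_Q\big[\Delta(g,\theta)\one\{\nu=i,\ x^\star(\theta)=a\}\big].
\]
Thus $\sum_au_{ia}(g)=w_ir_i(g)$. With $\eta=1/(400L)$, define
\begin{align*}
\psi_i(g)&=w_i^{\eta}\sum_{a\in\D}u_{ia}(g)^{1-3\eta},\qquad
\Psi_0=\sum_iw_i^{1-2\eta},\\
\Psi_1&=\frac1T+\sum_i\min_{g\in\D}\psi_i(g),\\
\Psi_2&=\frac1T+\min_{g\in\D}\sum_i\psi_i(g).
\end{align*}
Here $\Psi_0$ measures the uncertainty about the environment. The quantity $\Psi_1$ is close to the one-round regret of a learner who is told the environment, and $\Psi_2$ to that of a learner who is not. Because the exponents are slightly below one, information lowers these quantities even before it changes the greedy action.

The potential of $Q$ and the \emph{gain} of an action are
\begin{align}
\Phi(Q)&=\eta^{-1}\log(\Psi_0\Psi_1\Psi_2),\nonumber\\
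G_Q(x)&=\tfrac1T+\Phi(Q)-\E_y\Phi(Q^{x,y}),\label{eq:gain}
\end{align}
where $y$ follows the predictive law of $Q$ at $x$. RPG aims for the smallest ratio
\[
\Lambda(Q)=\min_{x\in\D}r_Q(x)/G_Q(x).
\]
It has no separate exploration or classification phase.

\begin{algorithm}[t]
\caption{RPG for a new task}\label{alg}
\textbf{Input:} $\D$, $T$, and the mixture as the belief $Q^{(1)}$\\
\For{$t=1,\dots,T$}{
For each $x\in\D$, estimate $r_{Q^{(t)}}(x)$ and $G_{Q^{(t)}}(x)$ by sampling, to accuracy $1/(2T)$\\
Add $1/(2T)$ to the estimates to get $\hat r(x)$, $\hat G(x)$\\
Play $x_t\in\arg\min_x\hat r(x)/\hat G(x)$ and observe $y_t$\\
Update the belief to $Q^{(t+1)}$ by Bayes' rule
}
\end{algorithm}

\section{Regret Bound}
Let $s=1$ if $m=1$, and $s=\sqrt T$ otherwise.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:noise} and \ref{ass:env} hold for a fixed decision set of size $K$. Then RPG can be implemented in time $\poly(d,m,K,T)$ so that
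\[
\Reg(\mathrm{RPG})\le CL^6(\Reg^\star+s).
\]
\end{theorem}

\begin{corollary}\label{cor:train}
In the same setting, let $T\ge2$, and suppose that the $p_i$ are known but the $\mu_i$ and $\Sigma$ are not. After $N=\poly(m,K,T)$ training tasks with labeled environments, RPG run on an estimated mixture satisfies the same bound, on average over the training data.
\end{corollary}

The core of the proof is Proposition \ref{prop:lower}: up to logarithms and the term $s$, the one-step ratio $\Lambda(Q)$ bounds the regret of \emph{every} policy from below. The next three subsections prepare for it.

\subsection{Adaptive policies learn no faster than an additive budget}
Fix a belief $Q$, a deterministic policy, and a stopping time $\tau\le T$ of the history $(\F_t)$. Let $P_0$ be the law of the history when $\theta\sim\N(\bar b,\Gamma)$. For $Q'$, $b'$ and $B$ as in Proposition \ref{prop:harge}, let $P'$ be its law when $\theta\sim Q'$, and put
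\begin{equation}\label{eq:iota}
\iota(x)=\big(x^\top(b'-\bar b)\big)^2+x^\top Bx .
\end{equation}

\begin{lemma}\label{lem:hide}
On $\F_\tau$, the total variation distance between $P'$ and $P_0$ is at most $3J^{1/3}$, where $J=\E_0\sum_{t\le\tau}\iota(x_t)$.
\end{lemma}
\begin{IEEEproof}
We first compare $Q'$ with $\N(b',\Gamma)$, relative to which it also has a log-concave density $\omega$. Fix actions $x_1,\dots,x_n$ as the rows of a matrix $A$, and let $Y=A(\theta-b')+\xi$. Under $\N(b',\Gamma)$ we have $Y\sim\N(0,W)$ with $W=I+A\Gamma A^\top$. Under $Q'$, $Y$ has a smooth density $p$ with mean zero and covariance $W-ABA^\top$.

Let $\ell$ be the log-likelihood ratio of $p$ to $\N(0,W)$. Then $e^{\ell(y)}$ is the Gaussian conditional expectation of $\omega(\theta)$ given $Y=y$. By Pr\'ekopa's theorem, $\ell$ is concave. We average its tangent planes, as in \cite{fradelizi}. For every $y$,
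\[
\ell(y)\le\E_p\ell(Y)+\E_p\big[\nabla\ell(Y)^\top(y-Y)\big].
\]
Since $\nabla\ell(Y)=\nabla\log p(Y)+W^{-1}Y$, integration by parts gives $\E_p\nabla\ell(Y)=0$ and
\[
-\E_p[\nabla\ell(Y)^\top Y]=\tr(W^{-1}ABA^\top)\le\tr(ABA^\top).
\]
The term $\E_p\ell(Y)$ is a Kullback--Leibler (KL) divergence. By convexity of KL and the coupling in Proposition \ref{prop:harge}, it is at most $\frac12\E\norm{A(\theta'-\theta)}^2=\frac12\tr(ABA^\top)$. Therefore
\begin{equation}\label{eq:pointwise}
\ell(y)\le\tfrac32\sum_{t\le n}x_t^\top Bx_t\quad\text{for all }y.
\end{equation}
The likelihood ratio of an adaptive history equals that of the fixed design it realizes. So \eqref{eq:pointwise} holds for adaptive histories too.

Take $\delta\in(0,1]$, and let $\sigma$ be the largest $t\le\tau$ with $\sum_{j\le t}\iota(x_j)\le\delta$. This is a stopping time because $x_{t+1}$ is $\F_t$-measurable. Let $P''$ be the law of the history under $\N(b',\Gamma)$. On $\F_\sigma$, \eqref{eq:pointwise} gives
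\[
\mathrm{TV}(P',P'')\le1-e^{-3\delta/2}\le3\delta/2 .
\]
Coupling the two Gaussians by translation gives $\mathrm{KL}(P''\|P_0)\le\delta/2$ on $\F_\sigma$. By Pinsker's inequality, $\mathrm{TV}(P',P_0)\le2\sqrt\delta$ there.

For $E\in\F_\tau$, the event $E\cap\{\sigma=\tau\}$ is in $\F_\sigma$. Hence
\[
P_0(E)-P'(E)\le P_0(\sigma<\tau)+2\sqrt\delta\le J/\delta+2\sqrt\delta .
\]
Choose $\delta=J^{2/3}$, or let $\delta\to0$ if $J=0$. The case $J>1$ is trivial.
\end{IEEEproof}

\subsection{Low regret in one environment requires certifying the best action}
In this subsection $\theta\sim\N(b,\Gamma)$ with $\Gamma\preceq\Sigma$. Let $\hat x$ maximize $x^\top b$, and let $r^*=\E\Delta(\hat x,\theta)=\min_x\E\Delta(x,\theta)$. The first lemma adapts the argument behind Nazarov's anti-concentration inequality \cite{nazarov}.

\begin{lemma}\label{lem:anti}
Every random action $X$, however it depends on $\theta$, satisfies
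\begin{multline*}
\E\big[(\hat x-X)^\top b+\norm{X-\hat x}_\Gamma\big]\\
\le CL\big(r^*+\E\Delta(X,\theta)+1/T\big).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Write $Y_a=(a-\hat x)^\top\theta=-d_a+\sigma_an_a^\top z$. Here $z$ is standard Gaussian, $n_a$ is a unit vector, $d_a=(\hat x-a)^\top b\ge0$, and $\sigma_a=\norm{a-\hat x}_\Gamma\le2$. Let $\lambda=\sqrt{2L}$ and
\[
M=\max_aY_a\ge0,\qquad M^+=\max_a(Y_a+\sigma_a/\lambda).
\]
Then $\E M=r^*$. The event $\Omega=\{n_a^\top z\le\lambda\text{ for all }a\}$ fails with probability at most $Ke^{-L}\le1/T$.

Fix $v>0$. Actions with $\sigma_a=0$ have $Y_a\le0$ and play no role at this level. For the others let $W_a=(Y_a-v)/\sigma_a$, so that $\{M^+>v\}=\{\max_aW_a>-1/\lambda\}$. Partition $\{M^+>v\}\cap\Omega$ by the first maximizer $a$ of $W_a$, and translate the part of $a$ by $n_a/\lambda$.

The translation raises $W_a$ by $1/\lambda$ and every other $W_{a'}$ by at most $1/\lambda$. So $a$ remains the first maximizer, and the translated parts are disjoint subsets of $\{M>v\}$. On $\Omega$, the translation multiplies the density by at least $e^{-1-1/(2\lambda^2)}\ge1/4$. Thus $\PP(M^+>v,\Omega)\le4\PP(M>v)$. Integrating over $v$, and using $M^+\le M+2$ outside $\Omega$, we get
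\[
\E M^+\le5r^*+2/T .
\]
Finally, $-Y_X\le\Delta(X,\theta)$, so
\begin{align*}
\sigma_X&\le\lambda\big(M^++\Delta(X,\theta)\big),\\
d_X&\le\lambda\sigma_X+\Delta(X,\theta)+2\textstyle\sum_a(n_a^\top z-\lambda)_+ .
\end{align*}
The last sum has mean at most $Ke^{-L}\le1/T$. Take expectations.
\end{IEEEproof}

Given $g\in\D$ and $\kappa\ge0$, call an action $a$ \emph{certified} if
\begin{equation}\label{eq:cert}
(a-g)^\top b>\kappa+\norm{a-g}_\Gamma .
\end{equation}
For a certified action, $\PP((a-g)^\top\theta>\kappa)\ge5/6$.

\begin{lemma}\label{lem:cert}
Let $E$ be the event that $x^\star(\theta)$ is not certified. Then
\[
\E[\Delta(g,\theta)\one_E]\le4\kappa+CL(r^*+1/T).
\]
\end{lemma}
\begin{IEEEproof}
Let $Z=(\hat x-g)^\top\theta\sim\N(D,\sigma^2)$, where $D\ge0$. Then $\Delta(g,\theta)=\Delta(\hat x,\theta)+Z\ge0$. Hence $\E\Delta(g,\theta)=r^*+D$ and $\E(-Z)_+\le r^*$.

If $D\le4\kappa$, the claim follows at once. If $D\le4\sigma$, then $r^*\ge\E(-Z)_+\ge\sigma/C$, so $D\le Cr^*$ and the claim follows again.

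Otherwise $\kappa+\sigma\le D/2$. On $E$, the triangle inequality gives
\[
D/2\le(\hat x-x^\star)^\top b+\norm{x^\star-\hat x}_\Gamma .
\]
Lemma \ref{lem:anti} with $X=x^\star$ yields $D\,\PP(E)\le CL(r^*+1/T)$. By symmetry of $Z$ about $D$, we have $\E(Z-2D)_+=\E(-Z)_+\le r^*$. Since $Z\le2D+(Z-2D)_+$, we obtain $\E[\Delta(g,\theta)\one_E]\le2r^*+2D\,\PP(E)$.
\end{IEEEproof}

\subsection{The gain controls the budget}
Call a belief \emph{regular} if $\E_Qe^{F^2/8}\le e^{2L}$. For a regular belief,
\begin{equation}\label{eq:regular}
\begin{gathered}
\E_QF^2\le16L,\qquad r_Q(x)\le2\E_QF\le8\sqrt L,\\
\E_Q\big[(1+2F)F^2\one\{F^2>64L\}\big]\le C/T^2 .
\end{gathered}
\end{equation}
The first bound is Jensen's inequality. The last follows from $(1+2F)F^2\le Ce^{F^2/16}$.

Fix reference actions $g_1,\dots,g_m$. Write $u_{ia}=u_{ia}(g_i)$ and $U=\sum_{i,a}u_{ia}$. If $Q$ is regular and $U\ge1/T$, then
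\begin{equation}\label{eq:compare}
w_i^\eta u_{ia}^{1-3\eta}\ge u_{ia}/2,\qquad\sum_i\psi_i(g_i)\le2U .
\end{equation}
Indeed, $u_{ia}\le8\sqrt{Lw_i}$ by Cauchy--Schwarz, and $(64L)^{-3\eta/2}\ge1/2$. This gives the first bound. By concavity, the sum is at most $(mK)^{3\eta}U^{1-3\eta}\le(mKT)^{3\eta}U$, which gives the second.

For $u_{ia}>0$, let $Q_{ia}$ be the law whose density relative to $Q_i$ is proportional to
\[
(a-g_i)^\top\theta\;\one\{x^\star(\theta)=a\}.
\]
This is a nonnegative linear function on a convex set, so it is log-concave. Let $b_{ia}$ and $\Gamma-B_{ia}$ be the mean and covariance of $Q_{ia}$. Let $\iota_{ia}$ and $\iota_i$ be the functions \eqref{eq:iota} for $Q_{ia}$ and $Q_i$. In particular, $\iota_i(x)=(x^\top(b_i-\bar b))^2$. Pairs with $u_{ia}=0$ are omitted from all sums.

\begin{lemma}\label{lem:gain}
For every belief and action, $G_Q(x)\ge1/T$. If $Q$ is regular, then
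\begin{equation}\label{eq:g0}
\textstyle\sum_iw_i\iota_i(x)\le CL\,G_Q(x).
\end{equation}
Suppose also that $U\ge1/T$, and that the $g_i$ either attain the minima in $\Psi_1$ or all equal a minimizer in $\Psi_2$. Then
\begin{equation}\label{eq:g1}
\sum_{i,a}\frac{u_{ia}}U\big(\iota_i(x)+\iota_{ia}(x)\big)\le CL\,G_Q(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Hellinger distances.} Let $f$, $f_i$, $f_{ia}$ be the densities of the reward of $x$ under $Q$, $Q_i$, $Q_{ia}$. For $e=i$ or $e=ia$, put $h_e=1-\int\sqrt{ff_e}$. Observing $y$ multiplies $u_{ia}$ by $\alpha=f_{ia}(y)/f(y)$ and $w_i$ by $\beta=f_i(y)/f(y)$. The weighted AM--GM inequality gives
\[
\alpha^{1-3\eta}\beta^\eta\le(1-4\eta)\alpha+2\eta\sqrt\alpha+2\eta\sqrt\beta .
\]
The right side has mean $1-2\eta(h_{ia}+h_i)$. Likewise $\E\beta^{1-2\eta}\le1-4\eta h_i$.

Keeping the old minimizers can only overestimate the new value $\Psi_j'$ of $\Psi_j$. By Jensen's inequality,
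\[
\log\Psi_j-\E\log\Psi_j'\ge(\Psi_j-\E\Psi_j')/\Psi_j\ge0 .
\]
This proves $G_Q(x)\ge1/T$. Now use $\Psi_0\le2$ and $w_i^{1-2\eta}\ge w_i$ for $j=0$, and \eqref{eq:compare} for $j=1$ or $2$. Under the respective hypotheses, we get
\begin{equation}\label{eq:hell}
\sum_iw_ih_i\le G_Q(x),\quad
\sum_{i,a}\frac{u_{ia}}U(h_i+h_{ia})\le3G_Q(x).
\end{equation}

\emph{Means.} By Cauchy--Schwarz and \eqref{eq:regular},
\[
\big(x^\top(b_e-\bar b)\big)^2\le4h_e\!\int y^2(f+f_e)\,dy\le CLh_e+4t_e,
\]
where $t_e=\E_{Q_e}[F^2\one\{F^2>64L\}]$. By \eqref{eq:regular}, the three sums $\sum w_it_i$, $\sum u_{ia}t_{ia}$ and $\sum u_{ia}t_i$ are at most $C/T^2$. For the third we use $\sum_au_{ia}\le2w_i\E_{Q_i}F$ and the positive correlation of two increasing functions of $F$. Since $1/(UT^2)\le1/T\le G_Q(x)$, \eqref{eq:hell} proves \eqref{eq:g0} and bounds all the squared mean shifts in \eqref{eq:g1}.

\emph{Covariances.} Under $Q_i$, let $Z=x^\top(\theta-b_i)$ and $\phi(Z)=\E[\Delta(g_i,\theta)\mid Z]$. The function $\phi$ is convex, because $\Delta(g_i,\cdot)$ is convex and $\theta$ is a linear function of $Z$ plus an independent vector. So $\phi(Z)+\phi(-Z)$ is nondecreasing in $|Z|$, and $\E[\phi(Z)Z^2]\ge\E\phi(Z)\,\E Z^2$. Splitting by the best action, this reads
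\begin{multline*}
\sum_au_{ia}\Big[x^\top(\Gamma-B_{ia})x+\big(x^\top(b_{ia}-b_i)\big)^2\Big]\\
\ge\sum_au_{ia}\,x^\top\Gamma x .
\end{multline*}
Hence $\sum_au_{ia}x^\top B_{ia}x\le\sum_au_{ia}(x^\top(b_{ia}-b_i))^2$. Each square on the right is at most $2(x^\top(b_{ia}-\bar b))^2+2\iota_i(x)$, and these terms have already been bounded.
\end{IEEEproof}

\subsection{A lower bound for every policy}
\begin{Proposition}\label{prop:lower}
For every regular belief $Q$,
\[
\Lambda(Q)\le CL^3\big(\Reg^\star(Q)+s\big).
\]
\end{Proposition}
\begin{IEEEproof}
Write $r$, $G$, $\Lambda$ for $r_Q$, $G_Q$, $\Lambda(Q)$. These, and the $r_i$, refer to the initial belief $Q$ throughout. Randomized policies are mixtures of deterministic ones. So fix a deterministic policy, and let $\Reg$ be its regret under $Q$.

\emph{Setup.} Let $\beta=c\Lambda/L$ for a small universal $c\in(0,1)$. We may assume $\beta\ge8\sqrt L$, since otherwise there is nothing to prove. Every action has $r(x)\ge\Lambda G(x)\ge\beta/T\ge1/T$. Let $\tau$ be the first round with $\sum_{t\le\tau}r(x_t)\ge\beta$. Then $\tau\le T$, and by \eqref{eq:regular},
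\begin{equation}\label{eq:tau}
\beta\le\textstyle\sum_{t\le\tau}r(x_t)\le2\beta .
\end{equation}

Let $g$ be a minimizer in $\Psi_2$. By \eqref{eq:compare}, $r(g)\le4\min_xr(x)$, so $\tau r(g)\le8\beta$. On every history, therefore,
\begin{equation}\label{eq:budget}
\textstyle\sum_{t\le\tau}\big(G(x_t)+G(g)\big)\le10\beta/\Lambda=10c/L .
\end{equation}

For $e=i$ or $e=ia$, let $P_e$ be the law of the history when $\theta\sim Q_e$. Let $\delta_e$ be its total variation distance from $P_0$ on $\F_\tau$, and let $J_e=\sum_{t\le\tau}(\iota_e(x_t)+\iota_e(g))$. Put $\varepsilon=10^{-3}$. If $c$ is small enough, then each probability vector $(\alpha_e)$ that weights the $\iota_e$ in \eqref{eq:g0} or \eqref{eq:g1} satisfies
\begin{equation}\label{eq:close}
\sum_e\alpha_eJ_e\le(\varepsilon/3)^3,\qquad\sum_e\alpha_e\delta_e\le\varepsilon .
\end{equation}
The first bound holds on every history, by \eqref{eq:budget} and Lemma \ref{lem:gain}. The second follows from it by Lemma \ref{lem:hide} and Jensen's inequality.

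Finally, let $n$ be the least integer with $P_0(\tau\le n)\ge0.1$. Then $P_0(\tau\ge n)\ge0.9$. Put $r_i^*=\min_xr_i(x)$ and $\bar r=\sum_iw_ir_i^*$.

\emph{Step 1: uncertainty within environments lasts $n$ rounds.} We claim that
\begin{equation}\label{eq:step1}
n\bar r\le CL(\Reg+1).
\end{equation}
We may assume $\bar r\ge1/T$. Let the $g_i$ attain the minima in $\Psi_1$, so that $U\ge\bar r\ge1/T$. For every action $x$, $\psi_i(x)$ lies between $w_i^{1-2\eta}r_i(x)^{1-3\eta}$ and $K^{3\eta}$ times that value. Since $K^{3\eta/(1-3\eta)}\le1.01$,
\[
\kappa_i:=\max_a(a-g_i)^\top b_i=r_i(g_i)-r_i^*\le0.01\,r_i^* .
\]

Say that $(i,a)$ is certified if $a$ satisfies \eqref{eq:cert}, with $g_i$ and $\kappa_i$, for the Gaussian $Q_i(\cdot\mid\F_n)$. Under $Q_i$, the event $(a-g_i)^\top\theta>\kappa_i$ has probability at most $1/2$. Certification raises its conditional probability to at least $5/6$. By Markov's inequality, $P_i((i,a)\text{ certified})\le0.6$.

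The event $\{\tau\ge n,\ (i,a)\text{ not certified}\}$ lies in $\F_\tau$. Its probability is at least $0.3-\delta_i$ under $P_i$, and so at least $0.3-2\delta_i-\delta_{ia}$ under $P_{ia}$. By \eqref{eq:close} and the definition of $Q_{ia}$,
\begin{align*}
\bar r/4&\le\textstyle\sum_{i,a}u_{ia}P_{ia}\big((i,a)\text{ not certified}\big)\\
&=\E\big[\Delta(g_\nu,\theta)\one\{(\nu,x^\star)\text{ not certified}\}\big].
\end{align*}
Apply Lemma \ref{lem:cert} conditionally on $(\nu,\F_n)$. The last expression is then at most
\[
0.04\,\bar r+CL\Big(\E\min_x\E[\Delta(x,\theta)\mid\nu,\F_n]+1/T\Big).
\]
The actions $x_1,\dots,x_n$ are $\F_n$-measurable, so the expected minimum is at most $\Reg/n$. This proves \eqref{eq:step1}.

\emph{Step 2: the policy pays the initial gaps.} We have $r_i(x)=r_i^*+\max_a(a-x)^\top b_i$. Apply Lemma \ref{lem:anti} to $X=x_t$ conditionally on $\nu$, sum over $t\le n$, and use \eqref{eq:step1}:
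\begin{equation}\label{eq:step2}
\E\sum_{t\le n}r_\nu(x_t)\le CL(n\bar r+\Reg+1)\le CL^2(\Reg+1).
\end{equation}

\emph{Step 3: the environment stays hidden.} We bound the left side of \eqref{eq:step2} from below. For every $x$,
\[
r_i(x)=r_i(g)+r(x)-r(g)+(g-x)^\top(b_i-\bar b).
\]
Let $E_i=\{\tau\le n,\ J_i\le1\}$. On $E_i$, by Cauchy--Schwarz, the last terms at $x_1,\dots,x_\tau$ have total absolute value at most $\sqrt{2T}$. When $m=1$ they vanish. Define
\[
Z_1=\tau r(g),\qquad Z_2=\textstyle\sum_{t\le\tau}r(x_t)-Z_1,
\]
and $\tilde w_i=w_ir_i(g)/r(g)$. Both $Z_1$ and $Z_2$ are $\F_\tau$-measurable and at most $8\beta$ in absolute value. Since $r_i\ge0$,
\begin{multline*}
\E\sum_{t\le n}r_\nu(x_t)\ge\sum_i\tilde w_i\E_i[Z_1\one_{E_i}]\\
+\sum_iw_i\E_i[Z_2\one_{E_i}]-2s .
\end{multline*}

The weights $w$ satisfy \eqref{eq:close} through \eqref{eq:g0}. The weights $\tilde w$ satisfy it through \eqref{eq:g1} for $\Psi_2$. So, in each of the two sums, replacing $\E_i$ by $\E_0$ costs at most $16\beta\varepsilon$. Dropping the condition $J_i\le1$ then costs at most $8\beta\varepsilon$. By \eqref{eq:tau}, the right side is at least
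\[
\beta P_0(\tau\le n)-48\beta\varepsilon-2s\ge\beta/20-2s .
\]
Together with \eqref{eq:step2}, this gives $\beta\le CL^2(\Reg+s)$. Take the infimum over policies.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Regularity.} Assumption \ref{ass:env} gives $\E e^{F^2/8}\le2K$ under the prior, so the prior is regular. Posterior expectations are martingales. By Markov's inequality, each $Q^{(t)}$ is regular with probability at least $1-1/T^2$.

\emph{Sampling.} For each action, draw $S$ successors of $Q^{(t)}$ to estimate the expectation in \eqref{eq:gain}. At $Q^{(t)}$ and at each successor, estimate all the $u_{ia}(g)$ from $S^2$ samples.

The summands are at most $2F$, and $|\Phi(Q)|\le CL^2(1+\E_QF)$. Each of these beliefs averages to the prior, so all the second moments involved are polynomially bounded on average. Since $\Psi_1,\Psi_2\ge1/T$, an error $\delta\le1$ in the $u_{ia}(g)$ changes $\Phi$ by at most $CLmKT\sqrt\delta$. By Chebyshev's inequality and a union bound, some $S=\poly(m,K,T)$ gives the accuracy required in Algorithm \ref{alg} with probability at least $1-1/T^2$ in each round.

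Call a round \emph{good} if its belief is regular and its estimates are accurate. By Cauchy--Schwarz, the other rounds contribute at most $2T\sqrt{2\E F^2/T^2}\le C\sqrt L$ to the regret.

\emph{Good rounds.} Let $G_t=G_{Q^{(t)}}(x_t)$ and $V_t=\Reg^\star(Q^{(t)})$. In a good round, $r\le\hat r\le r+1/T$ and $G\le\hat G\le2G$. So Proposition \ref{prop:lower} gives
\begin{equation}\label{eq:round}
r_{Q^{(t)}}(x_t)\le2\big(\Lambda(Q^{(t)})+1\big)G_t\le CL^3(V_t+s)G_t .
\end{equation}

We have $\Phi\ge-CL^2$ at all beliefs and $\Phi\le CL^2$ at regular ones. By \eqref{eq:gain}, the gains telescope in expectation. Hence, from any stopping time at which the belief is regular, the expected sum of the remaining gains is at most $CL^2$. In particular, $\E\sum_tG_t\le CL^2$.

The map $Q\mapsto\Reg^\star(Q)$ is an infimum of linear functionals. So $V_t$ is a nonnegative supermartingale with $V_1=\Reg^\star$, and $\PP(\max_tV_t>v)\le\Reg^\star/v$. Starting from the first regular round with $V_t>v$, we get
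\[
\E\sum_{t\text{ regular}}\one\{V_t>v\}G_t\le CL^2\min(1,\Reg^\star/v).
\]
In regular rounds $V_t\le8T\sqrt L$. Integrating over $0<v\le8T\sqrt L$ gives
\[
\E\sum_{t\text{ regular}}V_tG_t\le CL^3(\Reg^\star+1).
\]
Summing \eqref{eq:round} over the good rounds completes the proof. \hfill\IEEEQED

\subsection{Proof of Corollary \ref{cor:train}}
Replace $\theta$ by the vector $(x^\top\theta)_{x\in\D}$, so that the actions become coordinates. In each training task, start with two independent uniform actions. With the labels, importance-weighted averages estimate each entry of $p_i\mu_i$ and of $\E\theta\theta^\top$ without bias, with variance at most $CK^2/N$.

To get $\hat\mu_i$, divide the first estimate by $p_i$ and clip it to $[-1,1]^K$. To get $\hat\Sigma$, subtract $\sum_ip_i\hat\mu_i\hat\mu_i^\top$ from the second, and project in Frobenius norm onto the positive semidefinite matrices with diagonal at most one. The estimated mixture satisfies Assumption \ref{ass:env}. Both $\sum_ip_i\norm{\hat\mu_i-\mu_i}$ and $\norm{\hat\Sigma-\Sigma}$ have mean at most $\poly(m,K)/\sqrt N$.

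Couple $\theta=\mu_\nu+\Sigma^{1/2}z$ with $\hat\theta=\hat\mu_\nu+\hat\Sigma^{1/2}z$. In operator norm, $\norm{\hat\Sigma^{1/2}-\Sigma^{1/2}}^2\le\norm{\hat\Sigma-\Sigma}$. So $\E\norm{\theta-\hat\theta}^2\le\poly(m,K)/\sqrt N$.

By Pinsker's inequality, the expected regrets of any policy at $\theta$ and at $\hat\theta$ differ by at most $(2T+T^{3/2}F)\norm{\theta-\hat\theta}$. For a polynomial $N$, the two mixtures therefore assign transfer regrets whose largest difference over all policies has mean at most one. Apply Theorem \ref{thm:main} to the estimated mixture. \hfill\IEEEQED

\section{Discussion}
\subsection{Can the additive term be removed?}
The term $\sqrt T$ enters only in Step 3. It accounts for differences in reward that are too small to reveal the environment. Such differences can encode a hard covering problem.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1/2)$. Suppose that a randomized Turing machine, running in time polynomial in $T$ and the size of the instance, has transfer regret at most
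\[
2^{L^{1-\epsilon}}\big(\Reg^\star+T^{1/2-\epsilon}\big)
\]
on all instances that satisfy Assumptions \ref{ass:noise} and \ref{ass:env} with $\Sigma=0$. Then every problem in NP has a bounded-error randomized quasi-polynomial-time algorithm.
\end{theorem}
\begin{IEEEproof}
Consider a graph whose edges are partitioned into nonempty classes. A \emph{cover} is a set of vertices that contains both ends of some edge in every class. Finding a smallest cover includes the Min-Rep problem. So, for each fixed $\epsilon'>0$, approximating it within $2^{\log^{1-\epsilon'}n}$ is NP-hard under quasi-polynomial reductions \cite{kortsarz}. Here $n$ is the number of vertices plus edges, which we may take to be large. Let $k$ be the size of a smallest cover.

\emph{The instance.} Put $A=n^{\lceil6/\epsilon\rceil}$, $B=n^8A$ and $T=n^8B^2$, so that $T^{1/2-\epsilon}\le A$. The actions are coordinate vectors: one for each vertex, one for each edge, and one default. The environments are point masses.
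\begin{itemize}
\item In the \emph{null} environment, vertices pay $-1/A$ and all other actions pay $0$.
\item The \emph{trap} of a vertex $v$ has probability $1/(4n)$. It differs from the null in that $v$ pays $-2/A$ and the edges at $v$ pay $-1/B$.
\item The \emph{goal} of a class has probability $n^{-10}$. It differs from the null in that the edges of the class pay $1/B$.
\end{itemize}
The null has the remaining probability, which is at least $1/2$.

\emph{A cover gives a policy.} Let $l=\lceil16\log T\rceil$. Play each vertex of a smallest cover $lA^2$ times, and compare its average reward with $-3/(2A)$. If a trap is found, play the default from then on. Otherwise play one covered edge per class $lB^2$ times. Then commit to an edge whose average exceeds $1/(2B)$, or to the default if there is none.

These tests fit in $T$ rounds, and all are correct with probability at least $1-n/T^2$. The vertex tests cost at most $2klA$. When the tests are correct, the edge tests cost nothing outside the goals, so they cost at most $n^{-9}\cdot nlB=lA$ on average. Thus $\Reg^\star\le CkA\log T$. The assumed algorithm then has regret at most $\lambda A$, where $\lambda=C2^{L^{1-\epsilon}}k\log T$.

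\emph{A policy gives a cover.} If $\lambda>n$, the set of all vertices is a cover of size at most $\lambda$. So assume $\lambda\le n$. Simulate the algorithm in the null environment, with law $P$. Let $\mathcal S$ be the set of vertices played more than $A^2$ times. Each of them costs at least $A$, so $\E_P|\mathcal S|\le2\lambda$.

We use the following change of measure. Let $P'$ be the law in another environment. Suppose an event $E$ is decided by a stopping time up to which the squared differences of the mean rewards sum to at most $2$. The stopped ratio $dP/dP'$ has second moment at most $e^2$ under $P'$, so $P(E)\le e\sqrt{P'(E)}$.

For a vertex $v$, consider the event that its edges reach $B^2/n$ plays in total while $v$ has at most $A^2$ plays. In the trap of $v$, this event costs at least $B/n$. Its probability there is at most $4n\cdot nA\cdot n/B=4n^{-5}$.

For a class, consider the event that its edges get at most $B^2$ plays in total. In the goal of the class, this event costs at least $T/(2B)$. Its probability there is at most $n^{10}\cdot nA\cdot2B/T=2n^{-5}$.

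The change of measure applies to both kinds of events. So, under $P$, none of them occurs with probability $1-O(n^{-3/2})$. In that case every class has an edge with more than $B^2/n$ plays, and both of its ends lie in $\mathcal S$. Hence, with probability at least $1/2$, $\mathcal S$ is a cover of size at most $8\lambda$. For large $n$, we have $8\lambda\le2^{\log^{1-\epsilon/2}n}k$, which is a hard approximation ratio.
\end{IEEEproof}

\subsection{When is it beneficial to apply RPG?}
Under our assumptions, Theorem \ref{thm:main} compares RPG with all policies at once. These include MEML-OFUL with its best exploration length, the pooled algorithm of \cite{cella}, and independent learning. Up to the stated losses, one need not decide among them in advance.

Thompson sampling with the true mixture has no such guarantee, as a version of the revealing-action example of \cite{ids} shows. Take $m$ equally likely point environments, with $2\le m\le T$. Action $i$ pays $\frac14\sqrt{m/T}$ in environment $i$ and $0$ elsewhere. Add $\lceil\log_2m\rceil$ actions that pay $-1$ or $-1/2$ according to the bits of $\nu$. Reading these bits gives $\Reg^\star\le CL^2$, so RPG has regret at most $CL^8\sqrt T$. Thompson sampling never plays the added actions, because they are never optimal. The usual $m$-armed lower bound \cite{auer} then gives it regret $\Omega(\sqrt{mT})$.

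\subsection{What is not covered?}
The model of \cite{meml} allows changing decision sets and non-Gaussian environments and noise. Our theorem does not. It also needs a common covariance, and its running time is polynomial in $K$, not in $\log K$. We have not optimized the exponent $6$ or the constants, and we make no claim about practical performance.

\end{document}
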